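# Chains of Means in Dynamic Time Warping Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under dynamic time warping, the route between two time series through their mean can be shorter than the direct route. We ask how many intermediate series it takes to exhaust such shortcuts. For series of length $n$ and every fixed $r$, we show that a best chain with $r$ steps exceeds the shortest-path distance by a factor of $\Theta(n^{1/(2r)})$ in the worst case. The case $r=1$ is the known weak triangle inequality. A constant factor requires $\Omega(\log n)$ steps, and $O(\varepsilon^{-2}\log n)$ steps achieve the factor $1+\varepsilon$. Inserting exact means recursively does not produce good chains, but we give an approximation scheme that runs in nearly quadratic time for every $r$.

## 1 Introduction

Dynamic time warping (dtw) compares time series that differ in length and speed. A *mean* of two series $x$ and $y$ under this distance is a series $z$, of any length, that minimizes the Fréchet function
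$$F(z)=\tfrac12\big(\operatorname{dtw}(x,z)^2+\operatorname{dtw}(z,y)^2\big).$$
For arbitrarily many series, computing a mean is NP-hard [3]. For two series of length $n$, the dynamic program of Brill et al. [1] needs $O(n^5)$ operations.

Brill et al. also showed that averaging along an optimal warping path need not give a mean. Their Example 1 consists of $x=(1,4,2,3)$, $y=(4,2,4,5)$ and the mean $z=(2.5,4,2,4)$. In this example,
$$\operatorname{dtw}(x,z)+\operatorname{dtw}(z,y)=\sqrt{13}<\sqrt{14}=\operatorname{dtw}(x,y),$$
so the mean is a shortcut. Several intermediate series may give a better shortcut. *How many are needed until no substantial shortcut is left?*

A *chain* with $r$ steps is a sequence $x=z^0,z^1,\dots,z^r=y$ of time series. Define
$$E_r(x,y)=\inf\sum_{s=1}^r\operatorname{dtw}(z^{s-1},z^s)^2,\qquad \Delta_r(x,y)=\sqrt{r\,E_r(x,y)},$$
where the infimum ranges over these chains. In an optimal chain, every inner series is a mean of its two neighbors. We have $\Delta_1=\operatorname{dtw}$ and $\Delta_2=2\sqrt{F_*}$, where $F_*=\min F$ is the Fréchet variation of the pair.

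Let $\Delta_\infty(x,y)$ be the infimum of the *length* $\sum_s\operatorname{dtw}(z^{s-1},z^s)$ over chains with any number of steps. This is the largest pseudometric below dtw. In a Euclidean space all these distances would coincide. Our question concerns
$$\rho(n,r)=\sup \frac{\Delta_r(x,y)}{\Delta_\infty(x,y)},$$
taken over series of length at most $n$ with $\Delta_\infty(x,y)>0$.

Earlier work settles $r=1$. Lemire [8] proved that dtw satisfies the triangle inequality up to a tight factor $\sqrt n$; see also [2, Lemma 17]. Conradi et al. [4] extended the inequality to arbitrarily many intermediate series, in order to replace dtw on a finite sample by a path metric. In our notation, $\rho(n,1)=\Theta(\sqrt n)$. We know of no better published upper bound for any fixed $r\ge2$.

With absolute differences in place of squares, $\Delta_\infty$ would be the move-split-merge distance [10] with free splits and merges. Holznigenkemper et al. [6] described optimal transformations for that distance, and we use the same structure.

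**Our Contributions.** We prove that
$$\rho(n,r)=\Theta\big(n^{1/(2r)}\big)\qquad\text{for every fixed } r$$
(Sections 4 and 5). The same factor is tight for the triangle inequality of $\Delta_r$. For $r=2$, this says that passing from dtw to $\sqrt{F_*}$ reduces the worst violation from $\sqrt n$ to $n^{1/4}$.

We also prove that $\rho(n,r)$ is bounded if and only if $r=\Omega(\log n)$, and that $O(\varepsilon^{-2}\log n)$ steps give $\rho(n,r)\le1+\varepsilon$. The series of a good chain cannot be chosen by recursive halving: every chain through a mean of $x$ and $y$ may be too long by a factor of $\Omega(n^{1/4})$ (Section 5.2). Finally, we approximate every $\Delta_r$ within $1+\varepsilon$ using $n^2(\varepsilon^{-1}\log n)^{O(1)}$ operations (Section 6).

## 2 Preliminaries

A *time series* is a finite nonempty sequence of reals. We write $|x|$ for its length and $\circ$ for concatenation. Throughout, $n\ge2$ bounds the lengths of the two input series, and logarithms are binary.

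A *warping path* for $x$ and $y$ is a sequence of index pairs from $(1,1)$ to $(|x|,|y|)$ with increments in $\{(1,0),(0,1),(1,1)\}$. Its cost is the sum of $(x_i-y_j)^2$ over its pairs. The minimum cost is $\operatorname{dtw}(x,y)^2$.

We use two facts from [1], both only in Section 5.2.

- **(F1)** *Condensing* a series, that is, replacing each run of equal elements by one element, does not increase its dtw-distance to any series [1, Proposition 1].
- **(F2)** Each element of a mean is the arithmetic mean of the input elements aligned with it by optimal warping paths [1, Lemma 5].

**Lemma 1.** *For all $m,r\in\mathbb N$, we have $\Delta_\infty\le\Delta_{mr}\le\Delta_r\le\operatorname{dtw}$. Moreover, $\Delta_\infty=\inf_r\Delta_r$.*

*Proof.* The first inequality is Cauchy–Schwarz. A step of length $\ell$ can be replaced by $m$ steps of length at most $\ell/m$: expand its two series along an optimal warping path and interpolate linearly. This gives the other two inequalities.

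For any $h>0$, a chain of length $\ell$ with $k$ steps can thus be refined into $r\le\ell/h+k$ steps of length at most $h$. Then $\Delta_r\le rh\le\ell+kh$. Let $h\to0$. ∎

## 3 The Structure of Optimal Chains

We represent a chain and its warping paths by a *diagram*. This is a directed graph with linearly ordered layers $0,\dots,r$ and a real value at each node, subject to three conditions.

1. Layer $0$ reads $x$ and layer $r$ reads $y$.
2. Edges lead from one layer to the next and do not cross.
3. Each node outside layer $0$ has an incoming edge, and each node outside layer $r$ has an outgoing edge.

The last two conditions say precisely that the edges between consecutive layers form a warping path. The *cost* of an edge is the squared difference of its end values, and the cost of a subgraph is the sum over its edges. Hence $E_r(x,y)$ is the infimum cost of a diagram.

We often use the following consequence of Cauchy–Schwarz: if a path has $k$ edges and cost $c$, then the squared difference of its end values is at most $kc$.

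**Definition 1.** A *merge tree* of height $h$ is an ordered rooted tree with real node values whose leaves all have depth $h$. An *hourglass* consists of a merge tree with leaves in layer $0$ and a merge tree with leaves in layer $r$, glued at their roots. The common root is the *waist*. An *hourglass forest* is a diagram made of hourglasses placed side by side.

The next lemma is the dtw analogue of [6, Lemma 4]. For $r=2$, it corresponds to the removal of redundant elements from a mean [1, 7].

**Lemma 2.** *The value $E_r(x,y)$ is attained by an hourglass forest.*

*Proof.* Suppose that a diagram has a directed path of positive length from a node of out-degree at least two to a node of in-degree at least two. On a shortest such path, all inner nodes have in-degree and out-degree one. Deleting its edges and inner nodes leaves a diagram of no larger cost. Repeat until no such path remains.

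Start in layer $0$ and follow edges to the first node $w$ whose out-degree is not one. Every other node from which $w$ is reachable has out-degree one. Otherwise, its path to $w$ would join the path just followed at a node of in-degree at least two. Likewise, every other node reachable from $w$ has in-degree one. The component of $w$ therefore consists of two trees glued at $w$.

Since edges do not cross, a node lying between two ancestors of a node $v$ in the same layer is also an ancestor of $v$. The same holds for descendants. Hence the trees are ordered and the components lie side by side.

There are finitely many shapes of hourglass forests. For each shape, the cost is a nonnegative quadratic polynomial in the free values, so it attains its infimum. ∎

## 4 Upper Bounds

### 4.1 A Fixed Number of Steps

**Theorem 1.** *For all $r\in\mathbb N$ and all series $x,y$ of length at most $n$,*
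$$\Delta_r(x,y)\le 3r\,n^{1/(2r)}\,\Delta_\infty(x,y).$$
*In particular, $\Delta_r(x,y)\le3r\,n^{1/(2r)}\big(\Delta_r(x,w)+\Delta_r(w,y)\big)$ for every series $w$.*

We first show that the leaves of a cheap hourglass cannot oscillate much.

**Lemma 3.** *Consider an hourglass with $N$ steps, cost $c$, and leaf sequences $u$ and $v$. Then $(u_i-v_j)^2\le Nc$ for all $i,j$. If $i_1<j_1\le i_2<j_2\le\cdots$, then*
$$\sum_l(u_{i_l}-u_{j_l})^2\le4Nc,$$
*and the same holds for $v$.*

*Proof.* A path of $N$ edges joins $u_i$ and $v_j$, which gives the first bound.

The tree path between $u_{i_l}$ and $u_{j_l}$ has at most $2N$ edges. It uses an edge only if exactly one of its ends lies below that edge. The leaves below an edge form an interval, so each edge is used by at most two of these paths. ∎

*Proof of Theorem 1.* Fix $N$ and an optimal hourglass forest with $N$ steps. Consider one hourglass, of cost $c$, with leaf sequences $u=(u_1,\dots,u_p)$ and $v$. We claim that
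$$E_r(u,v)\le8r\,n^{1/r}Nc.\tag{1}$$
For $r=1$, every warping path costs at most $2nNc$ by Lemma 3.

Let $r\ge2$ and $K=\lceil n^{1/r}\rceil$. Let $u^{[s]}$ be the subsequence of those $u_i$ with $K^s\mid p-i$. Let $v^{[s]}$ be the subsequence of those $v_j$ with $K^s\mid j-1$. We thin out $u$ while filling in $v$:
$$z^0=u,\qquad z^s=u^{[s]}\circ v^{[r-s]}\quad(0<s<r),\qquad z^r=v.$$

Align each element of $u^{[s-1]}$ with the first element of $u^{[s]}$ that is not to its left. The index differences are $aK^{s-1}$ with $0\le a<K$. For each $a\ge1$, Lemma 3 applies to the pairs with this difference. The alignment therefore costs at most $4(K-1)Nc$. Treat $v$ symmetrically.

It remains to align $u_p$ with all of $v^{[r-1]}$ in the first step, and all of $u^{[r-1]}$ with $v_1$ in the last step. Both subsequences have at most $K$ elements. The total cost is at most $\big(8(r-1)(K-1)+2K\big)Nc$, which proves (1).

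Concatenating the chains of all hourglasses gives $\Delta_r^2\le8r^2n^{1/r}\Delta_N^2$. Take the infimum over $N$. The second assertion follows from the triangle inequality for $\Delta_\infty$ and Lemma 1. ∎

### 4.2 Logarithmically Many Steps

For $r$ close to $\log n$, Theorem 1 still loses a factor of order $\log n$. We now remove this loss.

**Theorem 2.** *Let $x,y$ have length at most $n$.*

1. *If $0<\varepsilon\le1$ and $r\ge222\,\varepsilon^{-2}\log n$, then $\Delta_r(x,y)\le(1+\varepsilon)\Delta_\infty(x,y)$.*
2. *For every $r$, we have $\Delta_r(x,y)\le4n^{176/r}\Delta_\infty(x,y)$.*

One would like to keep only every $w$-th layer of a long chain. However, a moving element may absorb many others within $w$ layers, and all of them would then pay for its motion. The next lemma merges these elements in advance. Its proof combines heavy paths [9] with the alphabetic code of Gilbert and Moore [5].

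**Lemma 4.** *Let a merge tree have $p$ leaves, height $h$ and cost $c$, and let $w,g\in\mathbb N$. There is a merge tree with the same leaf sequence and root value, with at most three children per node, of height*
$$\lceil h/w\rceil+5g\lfloor\log p\rfloor$$
*and of cost at most $(1+10/g)\,wc$.*

*Proof.* We use induction on $p$ and count levels from the leaves. The *spine* is the path that starts at the root and always descends to a child with the most leaves. Let $f(t)$ be its value at level $t$, with $f(t)=f(h)$ for $t>h$.

An edge leaving the spine, together with everything below it, forms a *side tree*. A side tree of height $t$ has root value $f(t)$ and at most $p/2$ leaves. For $p=1$ there are no side trees.

*The new spine.* Window $j$ consists of the levels in $((j-1)w,jw]$. Let $c_j$ be the cost of the spine between levels $(j-1)w$ and $jw$, and put $H=5g\lfloor\log p\rfloor$. The new spine has value $f(0)$ up to level $H$. For $1\le j\le\lceil h/w\rceil$, it has value $f(jw)$ at level $H+j$. The edge entering this level costs at most $wc_j$.

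*The side trees.* Fix a window $j$ and one side of the spine. Number the side trees attached there from the spine outwards. Let their heights be $t_1\le\dots\le t_m$ and their numbers of leaves be $p_1,\dots,p_m$.

By induction, replace tree $l$ with a tree of height $j+5g\lfloor\log p_l\rfloor$. Its root now lies $5gk_l$ levels below level $H+j$, where
$$k_l=\lfloor\log p\rfloor-\lfloor\log p_l\rfloor\ge1,\qquad p_l/p>2^{-k_l-1}.$$

We connect these roots by a binary tree. Define increasing numbers
$$\pi_l=\frac{t_l}{w}-(j-1)+\frac{p_1+\dots+p_{l-1}+p_l/2}{p}\in(0,2).$$
Start with the cell $[0,2)$. Halve every cell containing at least two of these numbers, and make the halves that contain any of them its children. A cell of depth $k$ has length $2^{1-k}$. Since $\pi_l$ is at distance at least $p_l/(2p)$ from the other numbers, its leaf has depth at most $k_l+3$.

Give each cell the value $f(t_l)$, where $\pi_l$ is the largest number in it. A cell of depth $k$ has at most one child with a different value. The two values are $f(t)$ and $f(t')$ for heights $t\le t'$ belonging to the cell, and $t'-t\le2^{1-k}w$. For distinct cells of the same depth, the corresponding spine segments share no edge. The binary tree therefore costs at most
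$$\sum_{k\ge0}2^{1-k}wc_j=4wc_j.$$

Join its root to the new spine node at level $H+j$, at cost at most $wc_j$. Subdivide each of these edges into $g$ equal parts. The cost drops to at most $5wc_j/g$, and leaf $l$ lies at most $g(k_l+4)\le5gk_l$ levels below the spine node. Extend it by edges of cost zero and identify it with the root of the new tree $l$.

Do this for every window and both sides. The leaf order is preserved, and no node has more than three children. Window $j$ contributes at most $(1+10/g)wc_j$. Adding the inductive bounds for the side trees proves the lemma. ∎

*Proof of Theorem 2.* (1) Put $g=\lceil10/\varepsilon\rceil$ and $b=r-1-10g\lfloor\log n\rfloor$. Then $r-b\le111\varepsilon^{-1}\log n\le\varepsilon r/2$, so $r/b\le1+\varepsilon$.

Fix $N$ and take an optimal hourglass forest with $bN$ steps. Apply Lemma 4 with $w=N$ to both halves of each hourglass. The two new heights sum to at most $b+1+10g\lfloor\log n\rfloor=r$. Insert edges of cost zero at the waist to make the sum exactly $r$. The cost $c$ of the resulting forest satisfies
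$$rc\le(1+\varepsilon)\frac rb\,\Delta_{bN}^2\le(1+\varepsilon)^2\Delta_N^2.$$
Take the infimum over $N$.

(2) Put $m=\lceil222\log n/r\rceil$. The construction above, with $\varepsilon=1$ and $mr$ steps, gives a forest with $mrc\le4\Delta_N^2$. All its in-degrees and out-degrees are at most three.

Keep every $m$-th layer. Within each hourglass, align two consecutive kept layers by following the tree paths. If the waist lies strictly between them, use any warping path. In both cases, aligned nodes are joined by a directed path of $m$ edges, and each edge lies on at most $3^m$ of these paths. Hence $E_r\le m3^mc$, and
$$\Delta_r^2\le4\cdot3^m\Delta_N^2\le12\,n^{352/r}\Delta_N^2.$$
Take the infimum over $N$. ∎

## 5 Lower Bounds

### 5.1 Tightness

The following theorem shows that the gap in Theorem 1 already occurs between $r$ and $r+1$ steps.

**Theorem 3.**

1. *For every $r$ there is $c_r>0$ such that, for all large $n$, some series $x,w,y$ of length at most $n$ satisfy*
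$$\Delta_r(x,y)\ge c_r\,n^{1/(2r)}\max\big\{\Delta_{r+1}(x,y),\ \Delta_r(x,w)+\Delta_r(w,y)\big\}>0.$$
2. *For all $n$ and $r$, we have $\rho(n,r)\ge n^{1/(6r)}/380$.*

We use a series that oscillates on $R+1$ scales. Removing one scale per step is cheap, whereas removing several at once is expensive.

Let $q\ge2$ and $R\ge1$ be integers, and let $L$ be a positive multiple of $q$. Put $K=L^2$ and $\nu=2qK^R$. Define $\xi=(\xi_0,\dots,\xi_{\nu-1})$ by
$$\xi_t=\sum_{s=0}^Rd_s(t)L^s,\qquad d_s(t)=\lfloor t/K^s\rfloor\bmod q.$$
The numbers $d_s(t)$ are the base-$L$ digits of $\xi_t$. We write $\mathbf 0$ for the series $(0)$.

**Lemma 5.** *There is a chain from $\xi$ to $\mathbf 0$ with $R+1$ steps, each of length at most $q\sqrt\nu$.*

*Proof.* For $0\le s\le R$, let $z^s$ have the elements $z^s_t=\sum_{j=s}^Rd_j(tK^s)L^j$, where $0\le t<\nu/K^s$. Put $z^{R+1}=\mathbf 0$. Align $z^s_t$ with $z^{s+1}_{\lfloor t/K\rfloor}$, or with $0$ if $s=R$. Each of these $\nu/K^s$ pairs costs at most $q^2K^s$. ∎

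**Lemma 6.** *For every $r$,*
$$E_r(\xi,\mathbf 0)\ge\frac{\nu K}{32q}\Big(R+1-r-\frac{4r}{q-1}\Big).$$

*Proof.* By Lemma 2, some optimal diagram is a single merge tree of height $r$. Choose a leaf $t$ uniformly at random, and let $v_0,\dots,v_r$ be its path to the root. Let $a_i$ be the value of $v_i$, let $b_i$ be the number of leaves below $v_i$, and put $S_i=b_0+\dots+b_i$. Distributing the cost of each edge among the leaves below it gives
$$E_r(\xi,\mathbf 0)=\nu\,\mathbb E[W],\qquad W=\sum_{i=1}^r\frac{(a_i-a_{i-1})^2}{b_{i-1}}.$$

*Few leaves are close to the value of a large ancestor.* Let $s_i$ be the largest $s\ge0$ with $qK^s\le b_i$, or $-1$ if there is none. Note that $s_i\le R$. Let $\sigma_i$ count the indices $j\in\{0,\dots,s_i\}$ with
$$|\xi_t-a_i|<L^j/2.\tag{2}$$

Conditioned on $v_i$, the leaf $t$ is uniform in an interval of $b_i$ integers. Since $q\mid K$, the tuple $(d_j(t),\dots,d_{s_i}(t))$ is equidistributed on any $qK^{s_i}$ consecutive integers. It therefore takes each value with conditional probability at most $2q^{-(s_i-j+1)}$.

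Inequality (2) leaves at most two possibilities for $\lfloor\xi_t/L^j\rfloor$, and this number determines the tuple. Summing over $j$ gives $\mathbb E[\sigma_i]\le4/(q-1)$.

*Scales must be skipped.* Let $\beta_i$ be the least integer $\beta\ge-1$ with $S_i<2qK^{\beta+1}$. Then $\beta_0=-1$ and $\beta_r\ge R$. With $J_i=\beta_i-\beta_{i-1}-\sigma_i-1$, we obtain
$$\mathbb E\Big[\sum_{i=1}^rJ_i\Big]\ge R+1-r-\frac{4r}{q-1}.\tag{3}$$

Call $i$ *costly* if $J_i\ge1$. For such an index, $\beta_i\ge\beta_{i-1}+2$, so $S_i\ge KS_{i-1}$. Thus $b_i\ge S_i/2\ge qK^{\beta_i}$, and $s_i\ge\beta_i>\sigma_i$.

The indices satisfying (2) are the $\sigma_i$ largest ones, so (2) fails for $j=s_i-\sigma_i$. Consequently, $Y_i=|\xi_t-a_i|/\sqrt{S_{i-1}}$ satisfies
$$Y_i^2\ge\frac{K^{\beta_i-\sigma_i}}{8qK^{\beta_{i-1}+1}}=\frac{K^{J_i}}{8q}\ge\frac{KJ_i}{8q}.\tag{4}$$

*The costs add up.* We argue as in Hardy's inequality. Let $i<i'$ be consecutive costly indices, and let $W_{i'}$ be the part of $W$ with indices in $(i,i']$. Cauchy–Schwarz gives $|a_{i'}-a_i|\le\sqrt{S_{i'-1}W_{i'}}$. Since $S_{i'-1}\ge S_i\ge4S_{i-1}$, we have
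$$Y_{i'}\le Y_i/2+\sqrt{W_{i'}}.$$
For the first costly index $i'$, the same holds with $i=0$ and $Y_0=0$.

The vector $Y$ of all costly terms thus satisfies $\|Y\|_2\le\|Y\|_2/2+\sqrt W$. By (4),
$$W\ge\frac{\|Y\|_2^2}{4}\ge\frac K{32q}\sum_{i=1}^rJ_i.$$
Take expectations and apply (3). ∎

*Proof of Theorem 3.* In both parts, take $x=\xi$ and $y=\mathbf 0$.

(1) Put $R=r$ and $q=8r+1$. Let $L$ be the largest multiple of $q$ with $2qL^{2r}\le n$, so that $L\ge\frac12(n/2q)^{1/(2r)}$. Lemma 6 gives $\Delta_r(x,y)\ge L\sqrt{r\nu/(64q)}$.

Let $w$ be the series $z^1$ from Lemma 5. By Lemmas 1 and 5, both terms of the maximum are at most $(r+1)q\sqrt\nu$. They are positive by Theorem 1.

(2) We may assume $n^{1/(6r)}\ge5$. Put $q=5$ and $R=3r-1$, and let $L$ be the largest multiple of $5$ not exceeding $n^{1/(6r)}$. Then $\nu\le L^{6r}\le n$. Lemmas 5 and 6 give $\Delta_\infty\le15r\sqrt\nu$ and $\Delta_r\ge rL\sqrt{\nu/160}$. The ratio is at least $L/190\ge n^{1/(6r)}/380$. ∎

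### 5.2 Recursive Halving

An obvious way to build a chain is to insert a mean of $x$ and $y$ and then recurse on both halves. By Theorem 1, the first insertion yields a chain of length at most $6n^{1/4}\Delta_\infty(x,y)$. In the worst case, no further insertions can improve this by more than a constant factor.

**Theorem 4.** *For all large $n$, there are series $x,y$ of length at most $n$ with $\Delta_\infty(x,y)>0$ such that every mean $z$ satisfies*
$$\min\{\Delta_\infty(x,z),\Delta_\infty(z,y)\}=\Omega(n^{1/4})\,\Delta_\infty(x,y).$$

*Proof.* Take $\xi$ with $q=17$, $R=2$, and $L$ the largest multiple of $17$ with $34L^4+2\le n$. The series $\xi$ is condensed, starts with $0$, and has values in $[0,17K]$. Lemmas 5 and 6 give
$$\Delta_\infty(\xi,\mathbf 0)\le300K,\qquad E_2(\xi,\mathbf 0)\ge K^3/32.$$
Put $M=K^{3/2}/10$. For large $n$, the values of $\xi$ lie in $[0,M/2]$. Define
$$x=(0,M)\circ\xi,\qquad y=\xi\circ(M,0).$$
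Since $\operatorname{dtw}(x,y)>0$, Theorem 1 gives $\Delta_\infty(x,y)>0$. Passing through $(0,M,0)$ shows that $\Delta_\infty(x,y)\le600K$. Aligning the two copies of $\xi$ shows that $E_2(x,y)\le3M^2<K^3/32$.

Let $z$ be a mean, with optimal warping paths to $x$ and $y$. Suppose that some $z_i$ is aligned with both copies of $M$. The suffix starting at $z_i$ then gives a two-step chain from $(M)\circ\xi$ to $(M,0)$ of cost at most $E_2(x,y)$. Apply the 1-Lipschitz map $a\mapsto\min\{a,M-a\}$ to all values, and condense both ends. By (F1), this gives $E_2(\xi,\mathbf 0)\le E_2(x,y)$, a contradiction.

By (F2), each $z_i$ is therefore an average of at least two input elements, of which at most one exceeds $M/2$. Hence $\max z\le3M/4$. One step of a chain changes the maximum by at most its length, so both $\Delta_\infty(x,z)$ and $\Delta_\infty(z,y)$ are at least $M/4$. Finally, $(M/4)/(600K)=L/24000=\Omega(n^{1/4})$. ∎

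## 6 An Approximation Scheme

We now optimize all series of a chain together.

> **DTW-Chain**
>
> **Input:** Rational series $x,y$ of length at most $n$, and $r\in\mathbb N\cup\{\infty\}$.
>
> **Task:** Compute $\Delta_r(x,y)$.

**Theorem 5.** *For $0<\varepsilon\le1$, DTW-Chain can be approximated within a factor of $1+\varepsilon$ using $n^2(\varepsilon^{-1}\log n)^{O(1)}$ arithmetic operations.*

*Proof.* It suffices to reach the factor $1+O(\varepsilon)$. By Lemma 1 and Theorem 2, we may assume that $r\le\lceil222\varepsilon^{-2}\log n\rceil$. We write $\tilde O$ to hide factors polynomial in $\varepsilon^{-1}\log n$.

Compute an optimal warping path. If its cost is zero, return zero. Otherwise, rescale so that its largest absolute difference is $1$. Then $1\le\operatorname{dtw}(x,y)^2\le2n$. By Lemma 1 and the one-step case of Theorem 1, the value $E=E_r(x,y)$ lies in $[1/(9nr),\,2n/r]$.

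*Step 1: Discretizing the values.* Put $\theta=\varepsilon/r$ and $\eta=\varepsilon/(12nr)$. Let $D$ consist of $0$ and the numbers $\pm\eta(1+\theta)^k$, $k\ge0$, of absolute value at most $2n$. Let $A$ consist of all sums of an input value and an element of $D$. Then $|D|=\tilde O(1)$ and $|A|=\tilde O(n)$.

Take an optimal hourglass forest and root each hourglass at its waist. A *branch* of a node is an edge to a child together with the subtree of that child. For a node $v$ outside layers $0$ and $r$, let $d_v$ be its number of branches and $c_v$ their total cost. The *anchor* of $v$ is the first leaf of a cheapest branch.

The values of $v$ and its anchor differ by at most $\sqrt{rc_v/d_v}\le2n$. Round this difference towards zero into $D$. The value of $v$ changes by an amount $e_v$ with
$$e_v^2\le2\theta^2rc_v/d_v+2\eta^2.$$
Put $e_v=0$ for input nodes. The forest has at most $2nr$ edges, $\deg v\le2d_v$, and $\sum_vc_v\le rE$. Hence
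$$\sum_{\text{edges }uv}(e_u-e_v)^2\le2\sum_v\deg(v)\,e_v^2\le8\theta^2r^2E+16\eta^2nr\le9\varepsilon^2E.$$
The rounded forest has all values in $A$ and costs at most $(1+3\varepsilon)^2E$.

*Step 2: Tabulating merge trees.* Put $h=\lceil\log n\rceil$, $\gamma=\varepsilon/(r(h+1))$ and $\kappa=\varepsilon/(18n^2r^2)$. The *budgets* are $0$ and the numbers $\kappa(1+\gamma)^k\le200n$, $k\ge0$. There are $\tilde O(1)$ of them.

For $1\le i\le|x|+1$, $a\in A$ and a budget $B$, set $T_0(i,a,B)=i+1$ if $i\le|x|$ and $x_i=a$. Otherwise, set $T_0(i,a,B)=i$. For $1\le s\le r$ and $1\le k\le h$, define
$$T_{s,0}(i,a,B)=\max\big\{T_{s-1}(i,a',B'):B'+(a-a')^2\le B\big\},$$
$$T_{s,k}(i,a,B)=\max\big\{T_{s,k-1}\big(T_{s,k-1}(i,a,B'),a,B''\big):B'+B''\le B\big\},$$
and $T_s=T_{s,h}$. Here $a'$ ranges over $A$, and $B',B''$ range over the budgets. All entries are at least $i$ and are nondecreasing in $i$. For fixed $B'$, the first rule is a range-maximum query on the sorted set $A$. The tables thus take $\tilde O(n^2)$ operations.

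The first rule places a new root above a tree, and the second identifies the roots of two adjacent trees. Deleting leaves never increases the cost of a tree. By induction, every nonempty subinterval of $[i,T_s(i,a,B))$ therefore carries a merge tree of height $s$, root value $a$ and cost at most $B$.

Conversely, consider a merge tree contained in the rounded forest, with leaves $[i,i')$, height $s$, root value $a$, cost $c$ and $m$ edges. Build it by the two rules, combining the branches of each node pairwise in $h$ rounds and rounding the budget up each time. Rounding multiplies a number by at most $1+\gamma$, unless the number lies in $(0,\kappa)$. That exception occurs only in the first rule, hence at most once per edge. By monotonicity in $i$, we have $T_s(i,a,B)\ge i'$ for some budget
$$B\le(1+\gamma)^{r(h+1)}(c+\kappa m)\le(1+2\varepsilon)(c+\kappa m).\tag{5}$$
The right-hand side is below $200n$.

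Compute such tables $T^x$ and $T^y$ for both series. Also compute their mirror images, which extend intervals to the left.

*Step 3: Assembling hourglasses.* We build a directed graph with a vertex $(i,j)$ for $1\le i\le|x|+1$ and $1\le j\le|y|+1$. This vertex means that the elements before $x_i$ and before $y_j$ have been used.

Add a *pivot* vertex of weight $B_1+B_2+B_3$ for each choice of indices $t\le|x|$ and $j\le|y|$, a value $a\in x_t+D$, a layer $0\le s\le r$, and budgets $B_1,B_2,B_3$. Let $[\lambda,t)$ be the interval that the mirrored table of $x$ returns for $(s,a,B_1)$. If $s=0$, put $\lambda=t$ instead.

The pivot has arcs from all $(i,j)$ with $\lambda\le i\le t$. It has arcs to all $(i',j')$ with
$$t<i'\le T^x_s(t,a,B_2),\qquad j<j'\le T^y_{r-s}(j,a,B_3).$$
Add the symmetric pivots with $x$ and $y$ exchanged. In total there are $\tilde O(n^2)$ pivots.

By Step 2, passing through a pivot gives an hourglass on the intervals $[i,i')$ and $[j,j')$ whose cost is at most the weight of the pivot. Thus every path from $(1,1)$ to $(|x|+1,|y|+1)$ weighs at least $E$.

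Conversely, consider an hourglass of the rounded forest. Let $t$ be the anchor of its waist, or the waist itself if that is an input node. An anchor is the first leaf of a branch, so splitting the leaves just before $t$ duplicates no edge. The hourglass is therefore represented by a pivot whose budgets satisfy (5). Since $2nr\kappa\le\varepsilon E$, the resulting path weighs at most
$$(1+2\varepsilon)\big((1+3\varepsilon)^2+\varepsilon\big)E.$$

It remains to find a lightest path quickly. The in-neighbors of a pivot form a rectangle of index pairs, and so do its out-neighbors. Each rectangle is a union of $O(\log^2n)$ dyadic rectangles. Add two weightless vertices for each of the $O(n^2)$ dyadic rectangles: one reached from its two halves, and one leading to its two halves. Routing the pivot arcs through these vertices leaves $\tilde O(n^2)$ arcs. Dijkstra's algorithm now yields a $(1+O(\varepsilon))$-approximation of $E$, and hence of $\Delta_r$. ∎

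## 7 Conclusion

The dtw-distance and the square root of the Fréchet variation of a pair are, up to scaling, the first two members of a sequence of distances that converges to a pseudometric. We determined the worst-case gap of every fixed member up to constant factors. We also showed that logarithmically many steps are necessary and sufficient for a bounded gap, and that every member can be approximated in nearly quadratic time. The proofs of Theorems 1 and 2 apply unchanged to series in $\mathbb R^d$ with squared Euclidean costs.

Several questions remain. Can $\Delta_3$ be computed exactly in polynomial time, as $\Delta_1$ and $\Delta_2$ can? Is the factor $\varepsilon^{-2}$ in Theorem 2 necessary? Finally, for three or more input series, chains are naturally replaced by trees, and we do not know the corresponding gaps.

## References

[1] M. Brill, T. Fluschnik, V. Froese, B. Jain, R. Niedermeier, and D. Schultz. Exact mean computation in dynamic time warping spaces. arXiv:1710.08937.

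[2] M. Buchin, A. Driemel, K. van Greevenbroek, I. Psarros, and D. Rohde. Approximating length-restricted means under dynamic time warping. arXiv:2112.00408.

[3] L. Bulteau, V. Froese, and R. Niedermeier. Tight hardness results for consensus problems on circular strings and time series. arXiv:1804.02854.

[4] J. Conradi, B. Kolbe, I. Psarros, and D. Rohde. Fast approximations and coresets for $(k,\ell)$-median under dynamic time warping. arXiv:2312.09838.

[5] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal* 38, 1959.

[6] J. Holznigenkemper, C. Komusiewicz, and B. Seeger. On computing exact means of time series using the move-split-merge metric. arXiv:2209.14197.

[7] B. Jain and D. Schultz. On the existence of a sample mean in dynamic time warping spaces. arXiv:1610.04460.

[8] D. Lemire. Faster retrieval with a two-pass dynamic-time-warping lower bound. *Pattern Recognition* 42, 2009.

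[9] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26, 1983.

[10] A. Stefan, V. Athitsos, and G. Das. The move-split-merge metric for time series. *IEEE Transactions on Knowledge and Data Engineering* 25, 2013.
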